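# SAMPLING RULES FOR THE NONSMOOTH INCREMENTAL GRADIENT METHOD WITH APPLICATIONS TO THE BACKPROPAGATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The incremental gradient method is studied for sums of nonsmooth subanalytic functions that need not be regular. It is shown that a finite-state sampling rule with uniform frequencies guarantees stationarity in the sense of Clarke if and only if it can produce every finite word of indices. Independent sampling is therefore not needed. On the other hand, the cyclic order and random reshuffling can converge to nonstationary points, and an arbitrarily small admixture of independent sampling repairs them. The failure occurs in backpropagation for ReLU networks, on open sets of training data and initial weights, however small the stepsizes are.

**KEY WORDS.** incremental gradient method, random reshuffling, Clarke stationarity, backpropagation.

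## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x):=\frac1K\sum_{j=1}^K f_j(x),\qquad K\ge2, \tag{1.1}$$

where each $f_j$ is locally Lipschitz and has a subanalytic graph. This covers the error functions of networks built from analytic operations, maxima and ReLU units $s_+=\max\{s,0\}$. With $\partial$ denoting Clarke's generalized gradient [6], let

$$X_{stat}=\{x\mid 0\in\partial f(x)\},\qquad X_{sum}=\{x\mid 0\in\partial f_1(x)+\dots+\partial f_K(x)\}.$$

Always $X_{stat}\subset X_{sum}$, and the two sets coincide when the $f_j$ are regular. Otherwise $X_{sum}$ may contain points near which $f$ is a nonconstant linear function.

The incremental gradient method, or online backpropagation (BP), is the process

$$x^{k+1}=x^k-\eta_k g^k,\qquad g^k\in\partial f_{j_k}(x^k). \tag{1.2}$$

The indices $j_k$ are supplied by a ***sampling rule***. A finite string of indices is called a ***word***, and it is ***forbidden*** if the rule never produces it in consecutive iterations. In practice the data are usually processed in passes that use each index once. The order is either fixed (the cyclic rule) or drawn afresh for each pass (random reshuffling). Both rules forbid the word $(1,1,1)$.

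Solodov and Zavriev [20] analyzed the cyclic rule for regular $f_j$, allowing also for errors and constraints. Without errors, their theorem gives attraction to $X_{stat}$ whenever the stationary values are nowhere dense. ReLU networks are not regular, and for them the known results depend on the rule. If the $j_k$ are independent and uniform, bounded trajectories approach $X_{stat}$ for almost all starting points and stepsizes (Bolte and Pauwels [4]; see also [1, 3]). For sampling without replacement, the available theorems [16, 10] give attraction only to sets of the type $X_{sum}$. To our knowledge it has been open whether this difference is real. For smooth problems, reshuffling is often the better rule [14].

In this paper we determine which rules lead to $X_{stat}$.

1. A finite-state rule with uniform frequencies does so for all problems (1.1) **if and only if it has no forbidden word** (Theorem 4.1). Sufficiency holds for a wider class of dependent rules (Theorem 3.1).
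2. If some word is forbidden and $n\ge2$, then any Lipschitz function can be split into summands so that the method converges to any prescribed point, from an open set of starting points (Corollary 3.1).
3. Cyclic BP for a single ReLU neuron can converge to a nonstationary point. For a convolutional network this can happen for all orders without replacement simultaneously. Both failures persist under perturbation of the data, and the region of attraction does not shrink with the stepsize (Theorem 5.1).

The counterexamples of [17, 13] are of a different kind, since they use generalized gradients of $f$ itself. The nonstationary accumulation points in [17] come from a fractal construction, and [13] concerns attraction to points that are not minimizers.

Section 2 establishes an averaging principle for dependent sampling. Section 3 contains the convergence theorem and its converse, and Section 4 combines them for finite-state rules. Neural networks are treated in Section 5. Some limitations are discussed in Section 6.

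As for notation, $B$ is the closed Euclidean unit ball, $d(x,C)$ is the distance from $x$ to $C$, and $e_1,e_2$ are the first two coordinate vectors. By $G$ we denote the open set on which all $f_j$ are analytic. Its complement has measure zero. Given the stepsizes, we call $x^0$ ***generic*** if all iterates lie in $G$ for every sequence of indices.

## 2 An Averaging Principle for Dependent Sampling

In this Section $x^0$ is a fixed generic point, and the stepsizes are deterministic and satisfy

$$\eta_k>0,\qquad \sum\eta_k=\infty,\qquad \sum\eta_k^2<\infty,\qquad \eta_{k+1}/\eta_k\to1. \tag{2.1}$$

Genericity is a mild requirement, as observed in [4].

**Lemma 2.1** *If the stepsizes avoid a certain countable set, which depends only on $f_1,\dots,f_K$, then almost every $x^0$ is generic.*

**Proof.** On each component of $G$, the analytic function $\det(I-\eta\nabla^2f_j)$ vanishes identically for at most $n$ values of $\eta$. Exclude all these values. Then $x\mapsto x-\eta\nabla f_j(x)$ is a local diffeomorphism on an open set of full measure, so preimages of null sets are null. There are only countably many words. ■

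Let $\{\mathcal F_k\}$ be a filtration such that $j_0,\dots,j_{k-1}$ are $\mathcal F_k$-measurable. We make two assumptions on the rule.

**(A1)** For every $j$, we have $\frac1N\sum_{l=k}^{k+N-1}\Pr[j_l=j\mid\mathcal F_k]\to\frac1K$ as $N\to\infty$, uniformly in $k\ge1$ and in the outcome.

**(A2)** There exist an integer $\ell\ge0$ and $p>0$ with the following property. For every $k\ge1$ there is an $\mathcal F_k$-measurable word $v$ of length $\ell$ such that, for every word $u$ of any length $m$,

$$\Pr[(j_k,j_{k+1},\dots)\text{ begins with }vu\mid\mathcal F_k]\ge p^{\ell+m}.$$

Under these assumptions $g^k$ is generally a biased estimate of $\nabla f(x^k)$. Near a kink the gradients change by order one in a single step, so we cannot freeze $x^k$ while the frequencies average out. Instead we shall show that the bias averages out along a kink, and that it cannot hold the iterates on a kink which they ought to cross.

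We first describe the kinks. Lipschitz stratifications were brought into the analysis of subgradient methods in [12, 5], and estimate (2.2) below is a version, for several functions, of the projection formula in [5].

**Lemma 2.2** *Let $X$ be a closed ball. There are sets $A_1,\dots,A_q$ with union $X$, and a constant $C$, with the following property. Put*

$$Z_i=A_{i+1}\cup\dots\cup A_q\cup(\Re^n\setminus \mathrm{int}\,X),\qquad i=0,\dots,q.$$

*For every $y\in A_i$ there is an orthogonal projector $P$ such that, whenever $0<r<\rho:=\min\{1,d(y,Z_i)\}$,*

$$\|P(\nabla f_j(x)-\nabla f_j(x'))\|\le Cr/\rho\qquad\forall x,x'\in G\cap(y+rB),\ \forall j, \tag{2.2}$$

$$\|(I-P)(y'-y)\|\le Cr^2/\rho\qquad\forall y'\in A_i\cap(y+rB). \tag{2.3}$$

**Proof.** The constant $C$ may change from line to line. Let $\Gamma$ be the graph of $\Phi=(f_1,\dots,f_K)$ over $X$. It is compact and subanalytic. We use two published results.

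(a) (Parusiński [15].) There are closed subanalytic sets $\emptyset=\Gamma^{-1}\subset\Gamma^0\subset\dots\subset\Gamma^n=\Gamma$ such that each stratum $\Gamma^s\setminus\Gamma^{s-1}$ is empty or a smooth $s$-dimensional manifold, and the following holds. Let $\Gamma^{s-1}\subset W\subset\Gamma^s$. Every vector field on $W$ that is tangent to the strata, and has supremum norm and Lipschitz constant at most $\lambda$, extends to a $C\lambda$-Lipschitz field on $\Gamma$ tangent to the strata.

(b) (Kurdyka [11].) A bounded subanalytic set is a finite union of pieces, in each of which any two points are joined by a piecewise smooth arc of length at most $C$ times their distance.

Let $T_w$ be the tangent space at $w\in\Gamma$ to the stratum through $w$. For $w\in\Gamma^s\setminus\Gamma^{s-1}$ put $\varrho(w)=\min\{1,d(w,\Gamma^{s-1})\}$. Apply (a) to the field that equals $v\in T_w$ at $w$ and vanishes on $\Gamma^{s-1}$. We obtain

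$$d(v,T_{w'})\le C\|v\|\,\|w-w'\|/\varrho(w)\qquad\forall w'\in\Gamma. \tag{2.4}$$

Split every stratum as in (b), list the pieces in order of decreasing $s$, and let $A_1,\dots,A_q$ be their projections to $\Re^n$. For $y\in A_i$ put $w=(y,\Phi(y))$. The ordering gives $\rho\le\varrho(w)$. Let $P$ be the projector onto the image of $T_w$ in $\Re^n$.

Take $v=(u,a)\in T_w$. Since $\Phi$ is Lipschitz, $\|v\|\le C\|u\|$. For $x\in G$, the space $T_{(x,\Phi(x))}$ lies in the graph of $D\Phi(x)$. Hence (2.4) yields

$$\|D\Phi(x)u-a\|\le C\|u\|\,\|x-y\|/\rho.$$

Using this at $x$ and at $x'$ proves (2.2).

Inequality (2.3) is trivial if $r/\rho$ exceeds a fixed small constant. Otherwise, join $w$ to $(y',\Phi(y'))$ within their piece by an arc of length at most $Cr\le\rho/2$. On this arc $\varrho\ge\rho/2$. By (2.4), its unit tangents are within $Cr/\rho$ of $T_w$. Integrating along the arc and projecting gives (2.3). ■

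The next lemma will control the motion across a kink.

**Lemma 2.3** *Let $Y_0,\dots,Y_M$ be adapted to a filtration $\{\mathcal G_t\}$, with $|Y_{t+1}-Y_t|\le b$. Suppose that $E[Y_{t+1}-Y_t\mid\mathcal G_t]\ge\nu$ whenever $|Y_t|>W$.*

*(i) If $\nu\le0$, then $E[Y_M-Y_0]\ge\nu M-2W-7b\sqrt M$.*

*(ii) Let $0<\nu_0\le\nu\le b$. Suppose that $\Pr[Y_{t+T}\ge W+1\mid\mathcal G_t]\ge p_0>0$ whenever $|Y_t|\le W$ and $t+T\le M$. Then $E[Y_M-Y_0]\ge\nu M-C_0$, where $C_0$ depends only on $b,\nu_0,T,p_0$.*

**Proof.** Call $t<M$ a visit if $|Y_t|\le W$.

(i) Let $Q_t$ be the martingale part of $Y_t-Y_0$. Doob's inequality gives $E\max|Q_t|\le2b\sqrt M$. From the first visit until one step after the last visit, $Y$ falls by at most $2W+b$. All other steps have conditional mean at least $\nu$. Hence

$$Y_M-Y_0\ge\nu M-2W-b-3\max|Q_t|,$$

and this also holds if there is no visit. Take expectations.

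(ii) Put $\lambda=\nu_0/b^2$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the process $e^{-\lambda Y_t}$ is a supermartingale as long as $Y_t>W$. Starting at or above $W+1$, the probability of returning to $(-\infty,W]$ is therefore at most $e^{-\lambda}$.

So after a visit at time $t$, with conditional probability at least $p_1=p_0(1-e^{-\lambda})$ there is no visit from time $t+T$ on. The expected number of visits is thus at most $T/p_1$. At a visit the conditional mean increment is at least $\nu-2b$. We may take $C_0=2bT/p_1$. ■

Define

$$\bar g(k,N)=E\Big[\frac1N\sum_{l=k}^{k+N-1}g^l\ \Big|\ \mathcal F_k\Big],\qquad D^\delta(x)=conv\,\partial f(x+\delta B)+\delta B.$$

The sets $D^\delta(x)$ are compact and convex, and their intersection over $\delta>0$ is $\partial f(x)$. The induction in the following proof is similar in spirit to the face-by-face analysis of random walks in an orthant [8].

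**Theorem 2.1** *Assume (A1) and (A2). For all $r_0,\delta>0$ there exist $N$ and $k_0$ such that, for $k\ge k_0$, we have $\bar g(k,N)\in D^\delta(x^k)$ almost surely on the event $\|x^k\|\le r_0$.*

**Proof.** Apply Lemma 2.2 to $X=(r_0+1)B$, and let $L$ be a common Lipschitz constant of the $f_j$ on $X$. We prove the following statement for $i=0,\dots,q$.

**(H$_i$)** *For every $\delta>0$ there exist $N,R,k_0$ such that, for $k\ge k_0$, almost surely on the event $d(x^k,Z_i)>R\eta_k$,*

$$\langle\bar g(k,N),e\rangle\ge\inf\{\langle\nabla f(x),e\rangle\mid x\in G\cap(x^k+R\eta_kB)\}-\delta\qquad\forall e\in B.$$

Since $Z_q=\Re^n\setminus\mathrm{int}\,X$, the theorem follows from (H$_q$) by separation. Statement (H$_0$) is vacuous, because $Z_0=\Re^n$.

*Choice of constants.* Assume (H$_{i-1}$). Fix $\delta$, and let $N',R'$ be the corresponding constants. Put

$$b=LN',\qquad W=2R'+1+L,\qquad\nu_0=\delta N'.$$

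Choose an integer $T$ with

$$2\delta(TN'-\ell)-L\ell\ge2W+1, \tag{2.5}$$

and put $p_0=p^{TN'}$. These data determine $C_0$ in Lemma 2.3. Next choose $N=MN'\ge2$ so large that the error in (A1) is at most $\delta/(KL)$ and

$$2W+7b\sqrt M+C_0\le\delta N.$$

Put $\kappa=2LN+2R'$, and choose $R>\max\{4\kappa,\,4C\kappa/\delta,\,8C\kappa^2\}$. Finally, write $\eta=\eta_k$. Take $k$ so large that (H$_{i-1}$) applies from time $k$ on, that $R\eta\le1$, and that $|\eta_l/\eta-1|\le1/N$ for $k\le l\le k+N$.

We argue conditionally on $\mathcal F_k$. Each iterate takes finitely many values, so all choices below are measurable. Suppose that $d(x^k,Z_i)>R\eta$, and put $U=x^k+\kappa\eta B$. Whatever indices are drawn, $\|x^l-x^k\|\le2LN\eta$ for $k\le l\le k+N$. Hence $x^l+2R'\eta B\subset U$.

Fix $e\in B$, and let $c$ be the infimum of $\langle\nabla f,e\rangle$ on $G\cap U$. Since $\delta$ is arbitrary, it suffices to show that

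$$\langle\bar g(k,N),e\rangle\ge c-5\delta. \tag{2.6}$$

Divide the $N$ steps into $M$ blocks of length $N'$. If $U\cap A_i=\emptyset$, then (H$_{i-1}$) applies to every block, and (2.6) follows.

Otherwise take $y\in U\cap A_i$, with its projector $P$. Use Lemma 2.2 with $r=2\kappa\eta$, noting that $\rho\ge R\eta/2$. By the choice of $R$, each $\langle\nabla f_j,Pe\rangle$ varies by at most $\delta$ on $G\cap U$, and

$$\|(I-P)(y'-y)\|\le\eta\qquad\forall y'\in A_i\cap U. \tag{2.7}$$

*Motion along the kink.* Let $a_j$ be the infimum of $\langle\nabla f_j,Pe\rangle$ on $G\cap U$, and let $a=\frac1K\sum_j a_j$. By (A1),

$$\langle\bar g(k,N),Pe\rangle\ge a-\delta. \tag{2.8}$$

Also $\langle\nabla f,Pe\rangle\le a+\delta$ on $G\cap U$. With $e'=(I-P)e$, it follows that

$$\langle\nabla f,e'\rangle\ge c':=c-a-\delta\quad\text{on }G\cap U. \tag{2.9}$$

*Motion across the kink.* For $t=0,\dots,M$ put $l_t=k+tN'$ and

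$$Y_t=\frac{\langle y-x^k,e'\rangle}{\eta}+\sum_{l=k}^{l_t-1}\langle g^l,e'\rangle.$$

The increments of $Y$ are bounded by $b$, and $Y_t$ differs from $\langle y-x^{l_t},e'\rangle/\eta$ by at most $L$. If $d(x^{l_t},A_i)\le R'\eta_{l_t}$, then (2.7) gives $|Y_t|\le W$. Consequently (H$_{i-1}$) applies at time $l_t$ whenever $|Y_t|>W$. By (2.9), the conditional mean increment of $Y$ is then at least $(c'-\delta)N'$.

If $c'\le2\delta$, apply Lemma 2.3(i) with $\nu=N'\min\{c'-\delta,0\}\ge(c'-2\delta)N'$.

Now let $c'>2\delta$. Suppose that $|Y_t|\le W$ and $t+T\le M$. Starting at time $l_t$, consider the following word of length $TN'$. It begins with the word $v$ of (A2). After that, at each successive point $x$ it takes the first index $j$ with $\langle\nabla f_j(x),e'\rangle\ge2\delta$. Such an index exists by (2.9), because $x\in G\cap U$ and $\nabla f(x)$ is the mean of the $\nabla f_j(x)$.

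This word is $\mathcal F_{l_t}$-measurable, so it is drawn with conditional probability at least $p_0$. When it is drawn, (2.5) gives $Y_{t+T}\ge W+1$. Thus Lemma 2.3(ii) applies with $\nu=(c'-\delta)N'$.

In both cases $\langle\bar g(k,N),e'\rangle\ge c'-3\delta$. Adding (2.8) proves (2.6). ■

## 3 Convergence Properties of the Incremental Method and Forbidden Words

We need two facts about a locally Lipschitz subanalytic function $f$ [2, 7]. First, $f$ takes finitely many values on each bounded subset of $X_{stat}$. Second, along any Lipschitz curve $y(\cdot)$, for almost every $s$,

$$(f\circ y)'(s)=\langle g,y'(s)\rangle\qquad\forall g\in\partial f(y(s)). \tag{3.1}$$

With Theorem 2.1 in hand, the remaining argument is the usual one for nonmonotone processes (compare [20, 7]).

**Theorem 3.1** *Assume (2.1), (A1) and (A2), and let $x^0$ be generic. Almost surely, if $\{x^k\}$ is bounded, then $\{f(x^k)\}$ converges and every accumulation point of $\{x^k\}$ belongs to $X_{stat}$.*

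**Proof.** Fix rational $r_0,\delta>0$, and take $N$ from Theorem 2.1. For $k=tN$, put

$$\zeta_t=\sum_{l=k}^{k+N-1}g^l-N\bar g(k,N)$$

if $\|x^k\|\le r_0$, and $\zeta_t=0$ otherwise. These are bounded martingale differences. By (2.1), the series $\sum_t\eta_{tN}\zeta_t$ converges almost surely. Fix an outcome for which this holds for all rational $r_0,\delta$, and suppose that $\sup\|x^k\|\le r_0$. For large $k=tN$,

$$x^{k+N}-x^k=-\Big(\sum_{l=k}^{k+N-1}\eta_l\Big)\big(\bar g(k,N)+o(1)\big)-\eta_k\zeta_t,\qquad \bar g(k,N)\in D^\delta(x^k). \tag{3.2}$$

Let $x(\cdot)$ be the piecewise linear curve that passes through $x^k$ at time $\eta_0+\dots+\eta_{k-1}$. It is bounded and Lipschitz. So for any $s_m\to\infty$, a subsequence of the shifts $x(s_m+\cdot)$ converges locally uniformly to a curve $y(\cdot)$. Summing (3.2) and passing to the limit, we get

$$(y(s)-y(s+h))/h\in D^{2\delta}(y(s))$$

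for all small $h>0$. As $\delta$ is arbitrary, $-y'\in\partial f(y)$ almost everywhere. By (3.1), $(f\circ y)'=-\|y'\|^2$. In particular:

$$\text{if } f(y(s))\ge f(y(0))\text{ for some }s>0,\text{ then }y(0)\in X_{stat}. \tag{3.3}$$

Suppose that $f(x(s))$ does not converge. Choose $a<a'$ strictly between its lower and upper limits, with $a\notin f(X_{stat}\cap r_0B)$. There are times $s_m\to\infty$ at which $f(x(s_m))=a$, and after which $f(x(\cdot))$ stays at or above $a$ until it reaches $a'$. The durations of these passages are bounded away from zero. A limit curve then contradicts (3.3).

Hence $f(x(s))$ converges, and $f$ is constant on every limit curve. Every accumulation point is the initial point of a limit curve, so it is stationary by (3.3). ■

We turn to the converse. A gambler who knows that a word never occurs can win at a fair game by raising the stake for as long as the word is being spelled. This idea is classical (see [18]). We build such a gambler from gradient steps, using the direction of $x^k$ as memory. The resulting process tolerates nonvanishing errors of the kind considered in [20].

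**Theorem 3.2** *Let $n\ge2$, and let $\omega=(\omega_0,\dots,\omega_{m-1})$ be a word. There exist Lipschitz semialgebraic functions $\varphi_1,\dots,\varphi_K$, of class $C^1$ off the origin, with*

$$\varphi_1+\dots+\varphi_K\equiv0,$$

*an open ball $U$, and constants $\theta,C>0$ with the following property. Suppose that $\{j_k\}$ does not contain $\omega$, and that $|\eta_k/\eta_{k+1}-1|\le\theta$ and $\|\delta^k\|\le\theta$ for all $k$. Then the process*

$$x^{k+1}=x^k-\eta_k(\nabla\varphi_{j_k}(x^k)+\delta^k),\qquad x^0\in\eta_0U,$$

*satisfies $0<\|x^k\|\le C\eta_k$ for all $k$.*

**Proof.** Let $0<\vartheta<K^{-m}/2$, and put

$$a_1=a_5=e_1,\quad a_2=e_1+\vartheta e_2,\quad a_3=e_2,\quad a_4=e_2+\vartheta e_1,$$

$$b_{s,i}=a_{s+1}+K^i(a_s-a_{s+1}),\qquad s=1,\dots,4,\quad i=0,\dots,m-1.$$

The points $b_{1,i}$ and $b_{2,i}$ have positive first coordinates. Their slopes in the $(e_1,e_2)$-plane are $\vartheta(1-K^i)$ and $\vartheta-1+K^{-i}$, which are distinct numbers in $(-1,1)$. The other points are their mirror images in the diagonal. So all $4m$ points lie on distinct rays.

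Choose semialgebraic functions $\chi_{s,i}$, of class $C^1$ off the origin and positively homogeneous of degree zero, with $\chi_{s,i}=1$ near the ray of $b_{s,i}$ and $\chi_{s,i}=0$ near the other rays. Define

$$\psi_{s,i}(u)=\begin{cases}\|b_{s,i}\|\,\|u\|-\langle a_{s+1},u\rangle,&s=1,3,\\ \langle b_{s,i}-a_{s+1},u\rangle,&s=2,4,\end{cases}$$

$$\varphi_j=\sum_{s,i}\big(1-K\,\mathbf 1_{\{j=\omega_i\}}\big)\chi_{s,i}\psi_{s,i},\qquad \varphi_j(0)=0.$$

These functions are positively homogeneous of degree one and Lipschitz, and their sum is zero.

Let $\Psi_j(u)=u-\nabla\varphi_j(u)$. Since $\nabla\psi_{s,i}(b_{s,i})=b_{s,i}-a_{s+1}$, we have

$$\Psi_j(b_{s,i})=a_{s+1}\quad(j\ne\omega_i),\qquad\Psi_{\omega_i}(b_{s,i})=b_{s,i+1}\quad(i<m-1).$$

Starting from $a_s=b_{s,0}$, the orbit thus follows the points $b_{s,i}$ while the indices spell $\omega$. At the first deviation it jumps to $a_{s+1}$. Since $\omega$ never occurs, the index sequence splits into cycles of length at most $4m$, each leading from $a_1$ through $a_2,a_3,a_4$ back to $a_1$.

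We compute the derivative at $a_1$ of the map associated with a cycle. For $s=2,4$, every step has derivative $I$. For $s=1,3$, let $\Pi$ be the projector onto the line through $b_{s,i}$. The derivative of the step is $\Pi+K(I-\Pi)$ if $j=\omega_i$, and $\Pi$ otherwise.

As $\vartheta\to0$, the product of these derivatives tends to $e_1e_1^T$ for $s=1$, and to $e_2e_2^T$ for $s=3$. The derivative of every cycle therefore tends to $e_2e_2^Te_1e_1^T=0$. There are finitely many possible cycles. Hence we can fix $\vartheta$, and then $r>0$, so that each cycle maps $a_1+rB$ into $a_1+\frac r2B$, with all intermediate points bounded away from the origin.

By homogeneity, $u^k=x^k/\eta_k$ satisfies

$$u^{k+1}=(\eta_k/\eta_{k+1})\big(\Psi_{j_k}(u^k)-\delta^k\big).$$

By uniform continuity, for small $\theta$ every perturbed cycle maps $a_1+rB$ into itself, with intermediate points in a fixed compact subset of $\Re^n\setminus\{0\}$. Take $U=\mathrm{int}(a_1+rB)$. ■

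The true objective can now be treated as an error term.

**Corollary 3.1** *Let $n\ge2$, let $f$ be any Lipschitz function on $\Re^n$, let $\bar x$ be any point, and let $\omega$ be a word. There are Lipschitz functions $f_j$ with mean $f$, and with $f_j-f$ semialgebraic, that have the following property. For all stepsizes with $\eta_k\to0$ and $|\eta_k/\eta_{k+1}-1|\le\theta$, there is a nonempty open set of starting points from which (1.2) converges to $\bar x$ for every index sequence not containing $\omega$.*

**Proof.** Let $L>0$ be a Lipschitz constant of $f$, and put $\Lambda=L/\theta$ and $f_j=f+\Lambda\varphi_j(\cdot-\bar x)$. Apply Theorem 3.2 to $x^k-\bar x$, with stepsizes $\Lambda\eta_k$ and errors $\delta^k\in\partial f(x^k)/\Lambda$. ■

## 4 Finite-State Sampling Rules

For rules with finite memory, the two theorems of Section 3 leave no gap.

**Definition 4.1** *A rule is **finite-state** if $j_k=\pi(h_k)$, where $\{h_k\}$ is an irreducible Markov chain on a finite set and $\pi$ maps states to indices. It is **balanced** if the stationary distribution gives each index probability $1/K$.*

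*A rule is **consistent** if the following holds for every problem (1.1), all stepsizes (2.1), and every generic $x^0$: almost surely, if $\{x^k\}$ is bounded, then all its accumulation points lie in $X_{stat}$.*

**Lemma 4.1** *A balanced finite-state rule with no forbidden word satisfies (A1) and (A2).*

**Proof.** Let $\mathcal F_k$ be generated by $h_0,\dots,h_{k-1}$. Assumption (A1) follows from the Cesàro convergence of the powers of an irreducible stochastic matrix.

For a state $h$, let $E_h$ be the set of sequences $(\pi(h'_1),\pi(h'_2),\dots)$ such that $h,h'_1,h'_2,\dots$ is a path with positive transition probabilities. Each $E_h$ is compact in the product topology. Since no word is forbidden, the union of these finitely many sets is dense. It is therefore the whole sequence space.

Hence some $E_h$ has an interior point, that is, it contains all sequences with a certain prefix. By irreducibility, every $E_h$ contains all sequences with some prefix $v_h$. Extend the words $v_h$ to a common length $\ell$. Then (A2) holds with $v=v_{h_{k-1}}$ and with $p$ equal to the smallest positive transition probability. ■

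We can now state the characterization.

**Theorem 4.1** *A balanced finite-state rule is consistent if and only if it has no forbidden word.*

**Proof.** Sufficiency follows from Lemma 4.1 and Theorem 3.1.

If a word is forbidden, apply Corollary 3.1 to a nonzero linear function $f$ on $\Re^2$. Take $\eta_k=a/(k+k_0)$ with $k_0\ge1/\theta$, where $a>0$ is chosen so that the stepsizes avoid the countable set of Lemma 2.1. The open set in Corollary 3.1 then contains a generic point. From that point the iterates converge almost surely, although $X_{stat}=\emptyset$. ■

**Corollary 4.1**

1. *The cyclic rule and random reshuffling are not consistent.*
2. *The Markov rule of [9], given by an irreducible doubly stochastic matrix on the indices, is consistent if and only if all entries of the matrix are positive.*
3. *Both rules in assertion 1 become consistent if each pass is replaced, independently and with any fixed positive probability, by $K$ independent uniform draws.*

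**Proof.** In assertions 1 and 3, take as the state the word of the current pass together with the position in it. The word $(1,1,1)$ is forbidden in assertion 1, and no word is forbidden in assertion 3. In assertion 2, a word is forbidden exactly when it uses a zero entry of the matrix. ■

## 5 Backpropagation Without Replacement

In Corollary 3.1 the summands cancel exactly, and the set of starting points shrinks with $\eta_0$. We now show that sampling without replacement fails for ReLU networks even without these two features.

Let $x=(y,z)\in\Re^2$ be the weights, and let

$$f_j(x)=\tfrac12\big(\mathcal N(x,\xi^j)-t^j\big)^2,$$

where $(\xi^j,t^j)$, $j=1,\dots,K$, is the training set. We consider two networks:

**(a)** a single neuron, $\mathcal N(x,\xi)=\langle x,\xi\rangle_+$;

**(b)** one convolutional filter applied to $2P$ patches $\xi_p\in\Re^2$, with fixed output weights,

$$\mathcal N(x,\xi)=\sum_{p=1}^P\langle x,\xi_p\rangle_+-\sum_{p=P+1}^{2P}\langle x,\xi_p\rangle_+.$$

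BP may use any number in $[0,1]$ as the derivative of $s_+$ at zero. As in [20], the stepsize is constant within a pass. In pass $i$ it equals $\lambda\eta_i$, where $\lambda>0$ and

$$\eta_i\downarrow0,\qquad\sum\eta_i=\infty,\qquad\eta_{i+1}/\eta_i\to1. \tag{5.1}$$

The construction is motivated by [19]. There it is shown that, for smooth problems, reshuffling acts on average like a penalty on the gradient variance, with weight proportional to the stepsize $\eta$. Near a conical singularity, the variance changes by order one over a distance of order $\eta$. This suggests a force that does not vanish with $\eta$. Lemma 5.1 exhibits such a force. Put

$$\psi(x)=\frac{yz}{\|x\|},\qquad H(x)=\frac{\partial\psi}{\partial y}=\frac{z^3}{\|x\|^3}.$$

Then $\|\nabla\psi\|\le1$ and $\|\nabla H\|\le3/\|x\|$, and $H$ is strictly increasing in $z$ when $y>0$. Define the positive constants

$$h=\min\{H(y,z+1)-H(y,z)\mid1\le y\le2,\ |z|\le6\},$$

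$$\mu=h/200,\qquad c=\mu h/4,\qquad\theta=c/8,\qquad R=3+48\mu/c.$$

Note that $\mu\le1/100$ and $c\le\mu/2$. Finally, let

$$F(x)=cy+8\mu\sqrt{z^2+\theta^2y^2},\qquad\Omega(\eta)=\{x\mid y\ge\eta,\ |z|\le y+3\eta\}.$$

Off the origin we have $|\partial F/\partial y-c|\le\theta$.

**Lemma 5.1** *Consider finitely many steps*

$$x_{k+1}=x_k-\eta\big(\alpha_ke_2-\mu\beta_k\nabla\psi(x_k)+\gamma_k\nabla F(x_k)+\delta_k\big), \tag{5.2}$$

*where*

$$\sum\alpha_k=\sum\beta_k=0,\quad\sum|\alpha_k|=\sum|\beta_k|=2,\quad\gamma_k\ge0,\quad\sum\gamma_k=1,\quad\sum\|\delta_k\|\le\theta.$$

*Suppose that, for some $a$, the sum $S_k=\alpha_0+\dots+\alpha_{k-1}$ equals $a$ whenever $\beta_k>0$, and equals $a+1$ whenever $\beta_k<0$. If $x_0=(y,z)\in\Omega(\eta)$, then the last point $(y',z')$ lies in $\Omega(\eta')$ for every $\eta'\in[\eta/(1+\theta),\eta]$, and*

$$y'\le\max\{y-c\eta/2,\ R\eta\}. \tag{5.3}$$

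**Proof.** By homogeneity we may take $\eta=1$. Using only the steps that precede $x_k$, we obtain

$$\|x_k-(x_0-S_ke_2)\|\le2\mu+(c+8\mu)+\theta\le11\mu. \tag{5.4}$$

Also $|S_k|\le1$. In particular, every $x_k$ has first coordinate at least $3/4$, and $H$ is $4$-Lipschitz on that half-plane.

We first show that $y'\ge1$. For $y>2$ this follows from (5.4). If $y\le2$, then $|z|\le5$ and

$$y'-y\ge\mu\big(H(y,z-a)-H(y,z-a-1)-88\mu\big)-c-2\theta\ge\mu h/2-c-2\theta>0.$$

Next we show that $|z'|-y'\le3-2\mu$. For $|z|-y<2$ this follows from (5.4). Otherwise all $x_k=(y_k,z_k)$ satisfy $|z_k|\ge y_k>0$, and $z_k$ has the sign of $z$. At these points $\partial F/\partial z$ has the sign of $z$ and modulus at least $7\mu$. Therefore

$$(|z'|-y')-(|z|-y)\le(-7\mu+2\mu+\theta)+(2\mu+c+2\theta)\le-2\mu.$$

Since $(1+\theta)(3-2\mu)\le3$, the last point lies in $\Omega(\eta')$.

It remains to prove (5.3). If $y<R-1$, then $y'\le R$. If $y\ge R-1$, then $\|x_k-x_0\|\le2$ gives

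$$|H(x_k)-H(x_0)|\le6/(R-3)=c/(8\mu).$$

As $\sum\beta_k=0$, we get $y'-y\le c/4-c+2\theta=-c/2$. ■

We realize (5.2) by means of the classical representation of homogeneous functions on the plane as integrals of ridge functions.

**Lemma 5.2** *Let $g$ be the sum of a linear function and an even function on $\Re^2$ that is positively homogeneous of degree one and smooth off the origin. For every $\varepsilon>0$ there are finitely many nonzero vectors $\xi_p$, signs $\sigma_p=\pm1$, and $\kappa\in(0,1)$ such that*

$$\Big\|\sum_p\sigma_p\chi_p\xi_p-\nabla g(x)\Big\|\le\varepsilon$$

*for all $x\ne0$ and all $\chi_p\in[0,1]$ that satisfy*

$$\chi_p=\mathbf 1_{\{\langle x,\xi_p\rangle>0\}}\quad\text{whenever}\quad|\langle x,\xi_p\rangle|>\kappa\|x\|\,\|\xi_p\|. \tag{5.5}$$

**Proof.** Let $u(s)=(\cos s,\sin s)$. We claim that

$$g(x)=\int_0^{2\pi}w(s)\langle x,u(s)\rangle_+\,ds$$

for a smooth periodic $w$. For the linear function $\langle b,x\rangle$, take $w(s)=\frac2\pi\langle b,u(s)\rangle$.

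For an even function with values $v(s)$ at $u(s)$, take $w(s)=\frac12(v''+v)(s+\pi/2)$. The value $\tilde v(s)$ of the integral at $u(s)$ satisfies

$$(\tilde v''+\tilde v)(s)=w(s+\pi/2)+w(s-\pi/2)=(v''+v)(s).$$

Both $v$ and $\tilde v$ have period $\pi$, so they are equal. This proves the claim.

Thus $\nabla g(x)$ is the integral of $w(s)u(s)$ over the half-circle $\langle x,u(s)\rangle>0$. Take $m$ equally spaced nodes $s_p$, and put

$$\xi_p=\frac{2\pi}m|w(s_p)|u(s_p),\qquad\sigma_p=\mathrm{sign}\,w(s_p),$$

discarding the zero terms. The error of the Riemann sum is $O(1/m)$ uniformly in $x$. The terms left free by (5.5) have total norm $O(\kappa+1/m)$. Take $m$ large and $\kappa$ small. ■

Condition (5.5) holds, in particular, if $\chi_p$ is the ReLU derivative computed from perturbed values of $x$ and $\xi_p$, each with relative error at most $\kappa/3$.

**Theorem 5.1** *Consider either network (a), with a suitable $K$ and the cyclic order, or network (b), with any $K\ge2$, a suitable $P$, and an arbitrary order in every pass. There exist $r>0$ and a nonempty open set of training sets for which the following assertions hold.*

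1. *If $\|x\|<3r$, then every element of $\partial f(x)$ has first coordinate at least $c/(2K)$. In particular, $0\notin X_{stat}$.*
2. *Let $\{\eta_i\}$ satisfy (5.1), and let $S$ be a compact subset of the sector $\{|z|<y<r\}$. For all sufficiently small $\lambda$, BP converges to $0$ from every starting point in $S$.*

**Proof.** We choose the data so that a pass with stepsize $\eta$, which starts in $\Omega(\eta)$ and stays in $3rB$, has the form (5.2).

*Network (b).* Let $s_1=1$, $s_2=-1$, and $s_j=0$ for $j>2$. Put

$$g_j=F/K+s_j(z-\mu\psi).$$

Apply Lemma 5.2 to $g_j$ with $\varepsilon=\theta/(2K)$. Form $\xi^j$ by placing the resulting vectors in patches of the appropriate sign, and fill the remaining patches with zeros. Put $t^j=-1$.

The residual $\mathcal N(x,\xi^j)-t^j$ is $1+O(\|x\|)$. Hence, for small $r$ and all data near the chosen ones, the BP gradient of $f_j$ is within $\theta/K$ of $\nabla g_j$ on $3rB\setminus\{0\}$. A pass therefore has the form (5.2), with $\alpha_k=\beta_k=s_{j_k}$ and $\gamma_k=1/K$. The condition on $S_k$ holds with $a=0$ if sample 1 precedes sample 2, and with $a=-1$ otherwise.

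*Network (a).* Apply Lemma 5.2, with $\varepsilon=\theta/10$, to each of the five functions

$$-\mu\psi,\qquad z,\qquad\mu\psi,\qquad-z,\qquad F.$$

For such a function $g$, call the list of samples $(\xi_p/Q,-\sigma_p)$ a group. The training set consists of $Q$ copies of the first group, then $Q$ copies of the second, and so on.

Let $x_k$ be the point at which the $k$-th group of a pass begins. During this group the weights move by $O(\eta/Q)$. By (5.4), applied to the preceding groups, $\|x_k\|\ge3\eta/4$. So for large $Q$, the ReLU derivatives used in the group satisfy (5.5) with $x=x_k$, also for slightly perturbed data.

Fix such a $Q$. For small $r$ and all data near the chosen ones, the BP gradients of the group add up to $\nabla g(x_k)/Q$, with an error of at most $\theta/(5Q)$. The $5Q$ groups thus form a process (5.2), with $a=0$.

*Assertion 1.* In both cases, evaluate all the gradients at one point $x\in3rB$ that lies on none of the kink lines. The same estimates give $\|\sum_j\nabla f_j(x)-\nabla F(x)\|\le\theta$. Hence $\partial f/\partial y\ge(c-2\theta)/K\ge c/(2K)$ almost everywhere on $3rB$. The bound passes to generalized gradients in the interior [6].

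*Assertion 2.* Choose $i_0$ such that $\eta_i/\eta_{i+1}\le1+\theta$ for $i\ge i_0$. Let $x^i=(y^i,z^i)$ be the point at which pass $i$ begins. For small $\lambda$, the first $i_0$ passes move the weights so little that $x^{i_0}\in\Omega(\lambda\eta_{i_0})$ and $y^{i_0}\le r$. We may also assume that $R\lambda\eta_0\le r$.

Suppose that $x^i\in\Omega(\lambda\eta_i)$ and $y^i\le r$ for some $i\ge i_0$. Then $\|x^i\|\le2r+3\lambda\eta_0$, so for small $\lambda$ the whole pass stays in $3rB$. By Lemma 5.1, both properties hold for $i+1$, and

$$y^{i+1}\le\max\{y^i-c\lambda\eta_i/2,\ R\lambda\eta_i\}.$$

By (5.1), this implies $y^i\to0$. Hence $|z^i|\le y^i+3\lambda\eta_i\to0$. The iterates within a pass differ from $x^i$ by $O(\eta_i)$, so they also tend to zero. ■

**Remark 5.1.** The sector in Theorem 5.1 contains a quarter of all directions. The failure therefore has probability close to $1/4$ or more under a small rotationally symmetric random initialization, once $\lambda$ is small enough. By contrast, on the same training sets, a consistent rule with stepsizes (2.1) and a generic starting point converges to $0$ with probability zero.

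## 6 Concluding Remarks

The regularity assumption of [20] cannot be dropped, even for semialgebraic problems and almost all starting points. For balanced finite-state rules, the exact substitute for regularity is that every finite word of indices be possible. Sampling without replacement violates this condition, and BP can then converge to a point near which the training error has a uniform direction of descent.

The constants in Section 5 are small and have not been optimized, and we make no claim about how often natural data produce this effect. Our networks have no thresholds and have fixed output weights. It remains open whether random reshuffling, like the cyclic rule, can fail on an open set of data for a fully connected network. Finally, Theorem 3.1 is qualitative. It would be useful to know how the escape time depends on the proportion of independent passes in Corollary 4.1.
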